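# Exact Worst-Case Guarantees for Penalized Hankel Low-Rank Approximation

Claude

*Autonomous unpublished manuscript*

***Abstract*— The Hankel low-rank (HLR) method of Wang *et al.* couples a Hankel matrix to a matrix of rank at most $R$ through a penalty of weight $\lambda$. Its limit points are known to be coordinatewise minima. We determine how close to the optimal objective value they must be, in the worst case over data, sizes, and ranks. From the truncated singular value decomposition, the approximation ratio is exactly $1+\lambda$, which already holds before the first iteration. For an arbitrary coordinatewise minimum and $\lambda<2$, the ratio is exactly $((2+\lambda)/(2-\lambda))^2$. Coordinatewise minimality guarantees recovery of noise-free data if and only if $\lambda\le2$. The sharp examples for these last two statements are $N\times N$ with $R=N-1$, and they are strict local minima over the reals. Over the complex numbers, we construct spurious strict local minima for every $\lambda>4+4\sqrt2$, which covers the value $10$ used by Wang *et al.* The data have exact rank and combine strong linear events with a spike. For block Hankel matrices, the number of such minima can be exponential in the rank.**

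***Index Terms*— Alternating minimization, approximation ratio, Hankel matrix, low rank, spurious local minimum.**

## I. Introduction

At a fixed temporal frequency, $R$ linear seismic events produce a Hankel matrix of rank at most $R$. Cadzow filtering [2] and singular spectrum analysis [3] use this fact for denoising, by truncating a singular value decomposition (SVD) and averaging along skew diagonals. Wang *et al.* [1] combine the two steps in one penalized objective, which they minimize alternately (see [4] for an earlier penalty approach). They prove that every limit point is a stationary coordinatewise minimum. Their theorem leaves open how good such a point is.

One line of earlier work concerns the Hankel structure itself. De Moor [5] showed by example that Cadzow's iteration can be suboptimal, and Knirsch *et al.* [6] analyzed this failure for rank one. These works do not give a worst-case ratio or treat a finite penalty.

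Another line concerns general rank-constrained least squares. The algorithm of [1] is singular value projection [7] for a quadratic with condition number $1+\lambda$, that is, with isometry constant $\delta=\lambda/(2+\lambda)$. Recovery guarantees for that method hold when $\delta<1/3$ [8], [9]. For factorized recovery of positive semidefinite matrices, $\delta<1/2$ excludes spurious local minima [10], and a specially designed measurement operator shows that $1/2$ is sharp [11]. Extensions to noisy data appear in [12] and [13]. Since $\delta=1/2$ corresponds to $\lambda=2$, exact recovery below this value should be regarded as known in essence. The counterexamples, however, choose the operator freely. In the HLR problem it is dictated by the Hankel structure, so one could hope for much better guarantees.

We show that the structure brings no such gain in the worst case.

Our first contribution is the exact approximation ratio of the algorithm in [1]. It equals $1+\lambda$ and is approached, as the rank grows, on open sets of data.

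Our second contribution is the exact ratio for coordinatewise minima, which is $((2+\lambda)/(2-\lambda))^2$ for $\lambda<2$. To our knowledge, the upper bound is new even without the Hankel structure. For every $\lambda>2$, the matching construction gives a spurious coordinatewise minimum for noise-free linear events of equal strength.

Our third contribution concerns complex matrices, for which real local minima may turn into saddle points. For $\lambda>4+4\sqrt2\approx9.66$, we construct data of exact rank with spurious complex local minima, and exponentially many of them in the block Hankel case.

Section II fixes the notation and gives two perturbation lemmas. Section III states the results, and Section IV evaluates them at $\lambda=10$. Section V concludes. The theorems are proved in the Appendices.

## II. Preliminaries

Matrices are real or complex, with $\langle X,Y\rangle=\operatorname{Re}\operatorname{tr}(X^{\mathrm H}Y)$ and Frobenius norm $\|X\|$. Rows and columns are indexed from $0$, and $e_i$ denotes a coordinate vector. Let $J_t$ be the $N\times N$ matrix with ones on the skew diagonal $i+j=t$ and zeros elsewhere. The Hankel matrices form the space $\mathbb H_N=\operatorname{span}\{J_0,\dots,J_{2N-2}\}$, and
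$$\|J_t\|^2=\min(t+1,\,2N-1-t).$$
With $a(\zeta)=(1,\zeta,\dots,\zeta^{N-1})^{\mathrm T}$, a *linear event* is a multiple of $a(\zeta)a(\zeta)^{\mathrm T}$ with $|\zeta|=1$. Three-dimensional data give block Hankel matrices, which form the space $\mathbb H_N\otimes\mathbb H_{N'}$.

### A. The Penalized Problem

Let $\mathbb H$ be a linear space of matrices with orthogonal projector $\mathcal P$. For $D\in\mathbb H$ and $\lambda>0$, the problem of [1] is
$$f^\star=\min_{H\in\mathbb H,\ \operatorname{rank}L\le R}f(H,L),\qquad f(H,L)=\|D-H\|^2+\lambda\|H-L\|^2. \tag{1}$$
Write $[X]_R$ for a best approximation of $X$ of rank at most $R$, and put $\tau_R(X)=\|X-[X]_R\|^2$. The HLR algorithm starts from $H_0=D$ and $L_0=[D]_R$ and iterates
$$H_{k+1}=\frac{D+\lambda\mathcal PL_k}{1+\lambda},\qquad L_{k+1}=[H_{k+1}]_R. \tag{2}$$
Each half step minimizes $f$ in one variable, so $f$ never increases.

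A feasible pair is a *coordinatewise minimum* if $f$ cannot be decreased by changing only $H$ or only $L$. Put $W=H-L$ and $\mathcal A=I+\lambda\mathcal P$. For fixed $L$, the matrix $H$ is optimal exactly when
$$D-H=\lambda\mathcal PW,\quad\text{that is,}\quad D-L=\mathcal AW. \tag{3}$$
With the notation $\|X\|_{\mathcal A}^2=\langle X,\mathcal AX\rangle$, this gives
$$\min_{H\in\mathbb H}f(H,L)=\lambda\|W\|_{\mathcal A}^2=\lambda\|D-L\|_{\mathcal A^{-1}}^2. \tag{4}$$
A coordinatewise or local minimum is *spurious* if its value exceeds $f^\star$.

Eliminating $L$ instead, and writing $H=D+E$, leads to
$$\Phi(E)=\|E\|^2+\lambda\tau_R(D+E),\qquad E\in\mathbb H .$$
We say that $X$ has a *gap* if $\sigma_R(X)>\sigma_{R+1}(X)$. Near such an $X$, the truncation is unique and $\tau_R$ is real analytic. Hence, when $H$ has a gap,
$$\nabla\Phi(E)=2(E+\lambda\mathcal PW),\qquad W=H-[H]_R. \tag{5}$$
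Three consequences will be used at points with a gap.

- Iteration (2) is the gradient step $E\mapsto E-\nabla\Phi(E)/(2+2\lambda)$.
- A critical point of $\Phi$ gives a coordinatewise minimum. A real one remains so when complex matrices are allowed.
- A strict local minimum of $\Phi$ gives a strict local minimum of (1), since $f(H,L)\ge\Phi(H-D)$ with equality only for $L=[H]_R$.

### B. Two Perturbation Lemmas

Square Hankel and block Hankel matrices are symmetric. Every complex symmetric matrix can be made real diagonal by a unitary congruence $X\mapsto\Omega^{\mathrm T}X\Omega$, with $\Omega$ real if $X$ is real. Such a congruence preserves symmetry and singular values.

*Lemma 1:* Let $X=\operatorname{diag}(d_i)$ be real with a gap, and let $\mathcal I$ index the $R$ largest $|d_i|$. For $F=F^{\mathrm T}$, the quadratic term in the Taylor expansion of $\tau_R(X+F)$ is
$$\sum_{j,l\notin \mathcal I}|F_{jl}|^2+\sum_{i\in \mathcal I,\,j\notin \mathcal I}\left[\frac{2d_j}{d_j-d_i}(\operatorname{Re}F_{ij})^2+\frac{2d_j}{d_j+d_i}(\operatorname{Im}F_{ij})^2\right]. \tag{6}$$
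Each bracket is at least $-2|d_j||F_{ij}|^2/(|d_i|-|d_j|)$.

*Proof:* Apply the second-order formula for the sum of an isolated group of Hermitian eigenvalues [14] to $X^2+(XF^{\mathrm H}+FX)+FF^{\mathrm H}$. For the group $j\notin \mathcal I$, the quadratic term is
$$\sum_{j\notin \mathcal I}(FF^{\mathrm H})_{jj}+\sum_{i\in \mathcal I,\,j\notin \mathcal I}\frac{|d_i\overline{F_{ij}}+d_jF_{ij}|^2}{d_j^2-d_i^2}.$$
Separating real and imaginary parts gives (6). ∎

The next lemma says that a strong component of rank $R-1$ leaves a rank-one problem on its kernel.

*Lemma 2:* Let $S_0=S_0^{\mathrm T}$ have rank $R-1$, where $R<N$, and let the columns of $Q$ be an orthonormal basis of $\ker S_0$. As $K\to\infty$, the singular values of $KS_0+X$ after the first $R-1$ converge to those of $Q^{\mathrm T}XQ$, locally uniformly in $X$. In particular,
$$\tau_R(KS_0+X)\to\tau_1(Q^{\mathrm T}XQ).$$
All derivatives converge uniformly on compact sets where $\sigma_1(Q^{\mathrm T}XQ)>\sigma_2(Q^{\mathrm T}XQ)$.

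*Proof:* Put $\epsilon=1/K$. For small $|\epsilon|$, the left and right singular spaces of the small singular values of $S_0+\epsilon X$ have orthonormal bases $U,V$ that are real analytic in $(\epsilon,X)$. We can take $U=\overline Q$ and $V=Q$ at $\epsilon=0$. The analytic matrix $U^{\mathrm H}(S_0+\epsilon X)V$ vanishes at $\epsilon=0$, so its quotient by $\epsilon$ is analytic too. Because $S_0Q=0$ and $Q^{\mathrm T}S_0=0$, the quotient equals $Q^{\mathrm T}XQ$ at $\epsilon=0$. For $\epsilon>0$, its singular values are the small singular values of $KS_0+X$. Composing with $\tau_1$ proves the claims. ∎

Thus, for $D=KS_0+B$, the function $\Phi$ converges to
$$\Phi_\infty(E)=\|E\|^2+\lambda\tau_1\big(Q^{\mathrm T}(B+E)Q\big). \tag{7}$$

## III. Worst-Case Guarantees

### A. Role of the Hankel Structure

By (4), a residual $W$ costs $\lambda\|W\|^2$ if it is orthogonal to $\mathbb H$. A Hankel discrepancy $D-L$ of the same size costs $1+\lambda$ times less. The truncated SVD cannot distinguish the two cases, so it may discard the expensive component.

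There is a second effect. Let $u$ and $v$ be the normalized indicators of the odd and the even indices. For large $N$, averaging $uu^{\mathrm T}$ along skew diagonals gives almost $(uu^{\mathrm T}+vv^{\mathrm T})/2$. By (3), discarding $uu^{\mathrm T}$ therefore creates in $H$ an artifact along $vv^{\mathrm T}$, about $\lambda/2$ times as large. When $\lambda>2$, the truncation prefers the artifact to the discarded signal, and the error sustains itself.

Theorems 1–3 show that these two effects account exactly for the worst case.

### B. Main Results

*Theorem 1 (Ratio of the HLR Algorithm):* Let $\lambda>0$, over either field.

1) For every $\mathbb H$, $D$, $R$, and $k\ge0$, we have $f(H_k,L_k)\le(1+\lambda)f^\star$.
2) Let $R\ge2$, $N\ge5R$, and $\varepsilon>0$. There is a nonempty open set of $D\in\mathbb H_N$ on which $f^\star>0$ and
$$\inf_kf(H_k,L_k)\ge\left(\frac{1+\lambda}{1+\lambda/(2R-1)}-\varepsilon\right)f^\star. \tag{8}$$

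The proof is in Appendix A. Letting $R\to\infty$ shows that no number of iterations improves the constant $1+\lambda$ that holds at $k=0$. We next ask what the conclusion of [1, Theorem 1] implies by itself.

*Theorem 2 (Ratio of Coordinatewise Minima):* Let $0<\lambda<2$.

1) Over either field and for every $\mathbb H$, $D$, and $R$, each coordinatewise minimum satisfies
$$f(H,L)\le\left(\frac{2+\lambda}{2-\lambda}\right)^2f^\star. \tag{9}$$
2) For any smaller constant and all large odd $N$, the inequality fails for some real $D\in\mathbb H_N$ with $R=N-1$. It fails at a coordinatewise minimum that is a strict local minimum over the reals.

*Theorem 3 (Noise-Free Threshold):*

1) Let $\lambda\le2$ and $\operatorname{rank}D\le R$. Over either field and for every $\mathbb H$, the only coordinatewise minimum is $(D,D)$, and (2) converges to it from every $L_0$.
2) Let $\lambda>2$. For all large odd $N$, there is a real $D\in\mathbb H_N$ that is a sum of $R=N-1$ linear events with amplitudes of equal modulus, and for which (1) has a spurious coordinatewise minimum. This point is a strict local minimum over the reals.

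The first parts are proved in Appendix B and the second parts in Appendix C.

For block Hankel matrices, the rank in these examples can be an arbitrarily small fraction of the size. If $g$ is a constant unit vector, the isometry $X\mapsto X\otimes gg^{\mathrm T}$ preserves rank and maps coordinatewise minima to coordinatewise minima.

Although [1] poses (1) over the reals, frequency slices are complex. The imaginary terms in (6) can then provide a direction of descent. They do not always do so.

*Theorem 4 (Complex Local Minima):* Consider (1) over the complex numbers, with $\lambda>4+4\sqrt2$.

1) For some $N$, there is a $D\in\mathbb H_N$ of rank $R=N-2$ for which (1) has a spurious strict local minimum. If $\lambda\ge10$, one can take $N=15$.
2) With the same $N$ and $R$, there is a $T_0$ such that the following holds for all integers $m\ge1$ and $T\ge T_0$. For some matrix of rank $mR$ in $\mathbb H_N\otimes\mathbb H_{Tm}$, problem (1) with rank bound $mR$ has at least $2^m-1$ spurious strict local minima.

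The proof is in Appendix D. By continuity, these points also give local minima of the factorized objective $f(H,UV^{\mathrm H})$.

On noise-free data the SVD start is already exact. Theorems 3 and 4 therefore limit other initializations and any argument based on local optimality. Theorem 1 limits the algorithm as published.

## IV. Examples

We take $\lambda=10$, the value used in the experiments of [1].

### A. Two Linear Events on Five Traces

Let $R=2$ and take the noise-free signal $13\cos(\pi t/2)$, $t=0,\dots,4$. Consider
$$D=\begin{bmatrix}13&0&-13\\0&-13&0\\-13&0&13\end{bmatrix},\quad H=\begin{bmatrix}13&0&-3\\0&-3&0\\-3&0&13\end{bmatrix},\quad L=\begin{bmatrix}13&0&-3\\0&0&0\\-3&0&13\end{bmatrix}.$$
The eigenvalues of $H$ are $16$, $10$, and $-3$, so $L=[H]_2$. Also $\mathcal PW=-J_2$ and $D-H=-10J_2$, so (3) holds. All coefficients of the real terms in (6) are positive. Hence $(H,L)$ is a strict local minimum over the reals, with $f=390$ although $f^\star=0$.

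### B. Ratios at Small Rank

Table I evaluates (8) as $\varepsilon\to0$.

TABLE I: LOWER BOUNDS ON THE WORST-CASE RATIO FOR $\lambda=10$ AND $N\ge5R$

| $R$ | 2 | 3 | 4 | 10 | $\to\infty$ |
|---|---|---|---|---|---|
| Ratio | $33/13$ | $11/3$ | $77/17$ | $209/29$ | $11$ |

### C. Complex Data

For $N=15$, Appendix D uses the 29 samples
$$d_t=K\big(16\cdot\mathbf 1_{16\mid t}-4\cdot\mathbf 1_{4\mid t}\big)+4\cdot\mathbf 1_{t=0},\qquad t=0,\dots,28,$$
with $K$ sufficiently large. They consist of twelve strong linear events and a spike on the first trace. The corresponding block Hankel data have rank $13m$ and at least $2^m-1$ spurious strict local minima.

## V. Conclusion

The convergence theorem of [1] can be supplemented by three guarantees: the ratio $1+\lambda$ from the SVD start, the ratio (9) at every coordinatewise minimum when $\lambda<2$, and noise-free recovery from every start when $\lambda\le2$. Hankel examples show that none can be improved uniformly in size and rank. The ratios concern the objective on worst-case data, not the signal-to-noise ratio under random noise.

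Two questions remain open. The infimum of the penalties that allow a spurious *complex* local minimum on data of exact rank lies in $[2,\,4+4\sqrt2]$, and we have not determined it. We have also not determined the exact ratios at a fixed rank.

## Appendix A: Proof of Theorem 1

By (4), $f^\star\ge\lambda\tau_R(D)/(1+\lambda)$. Since $f(H_k,L_k)\le f(H_0,L_0)=\lambda\tau_R(D)$, part 1) follows.

### A. The Limit Problem

For part 2), put $r=R-1$ and $p=1/(2R-1)$. Fix $x>1$ and take
$$S_0=J_{r-1},\qquad B=J_{2r}+xJ_{2N-2}.$$
Then $S_0$ has rank $r$, and we may take $Q=[e_r,\dots,e_{N-1}]$. For $E=(w-1)J_{2r}$ with $0\le w\le1$,
$$Q^{\mathrm T}(B+E)Q=\operatorname{diag}(w,0,\dots,0,x).$$
The last entry is kept. Since $\mathcal P(e_re_r^{\mathrm T})=pJ_{2r}$,
$$\nabla\Phi_\infty(E)=2\big((1+\lambda p)w-1\big)J_{2r}.$$
The gradient iteration for $\Phi_\infty$ from $E=0$ therefore stays on this segment, and $w$ decreases to $w_*=1/(1+\lambda p)$. At the limit $E_*$,
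$$\Phi_\infty(E_*)=\frac{(1-w_*)^2}{p}+\lambda w_*^2=\frac{\lambda}{1+\lambda p}. \tag{10}$$

By Lemma 1, the quadratic term of $\Phi_\infty(E_*+G)$ is at least
$$\|G\|^2-\frac{2\lambda w_*}{x-w_*}|G_{r,N-1}|^2\ge\|G\|^2-(4R-2)|G_{r,N-1}|^2,$$
where we used $x-w_*>1-w_*=\lambda pw_*$. The entry $G_{r,N-1}$ occurs $N-r\ge4R+1$ times in the Hankel matrix $G$. Hence the Hessian at $E_*$ is positive definite.

On the other hand, take $E'=-\frac{\lambda x}{1+\lambda}J_{2N-2}$ and discard the last diagonal entry. This gives
$$\Phi_\infty(E')\le\frac{\lambda^2x^2+\lambda x^2}{(1+\lambda)^2}=\frac{\lambda x^2}{1+\lambda}. \tag{11}$$

### B. Passage to Finite Data

We use the standard capture argument for descent methods [15]. Choose $\mu>0$ and closed balls $\mathcal B'\subset\mathcal B$ centered at $E_*$, with $\mathcal B'$ of radius $\rho$, such that:

- on $\mathcal B$, the gap persists and $\Phi_\infty(E)\ge\Phi_\infty(E_*)+\mu\|E-E_*\|^2$;
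- the gradient step for $\Phi_\infty$ maps $\mathcal B'$ into the interior of $\mathcal B$.

Fix $0<\eta\le\mu\rho^2/3$. After some number $k_0$ of steps, the limit iteration lies in the interior of $\mathcal B'$ and has value below $\Phi_\infty(E_*)+\eta$.

Now let $D=KS_0+\tilde B$ and $E_k=H_k-D$. By Lemma 2, for large $K$ and all $\tilde B\in\mathbb H_N$ near $B$:

- $|\Phi-\Phi_\infty|\le\eta$ on $\mathcal B$ and at $E'$;
- the gradient step for $\Phi$ maps $\mathcal B'$ into $\mathcal B$;
- $E_{k_0}\in\mathcal B'$ and $\Phi(E_{k_0})\le\Phi_\infty(E_*)+2\eta$;
- $\tau_R(D)>0$, so that $f^\star>0$.

If $k\ge k_0$ and $E_k\in\mathcal B'$, then $E_{k+1}\in\mathcal B$. Monotonicity gives $\mu\|E_{k+1}-E_*\|^2\le3\eta$, so $E_{k+1}\in\mathcal B'$. Thus $f(H_k,L_k)=\Phi(E_k)\ge\Phi_\infty(E_*)-\eta$ for all $k\ge k_0$, and by monotonicity for all $k$. Also $f^\star\le\Phi_\infty(E')+\eta$. By (10) and (11), choosing $x$ close to $1$ and then $\eta$ small proves (8). ∎

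## Appendix B: Proof of Part 1) of Theorems 2 and 3

### A. Proof of (9)

Let $(H,L)$ be a coordinatewise minimum and $W=H-L$. If $W=0$, then $H=L=D$ by (3). Otherwise, scale so that $\|W\|=1$.

Since $L$ is a truncated SVD of $H$, the matrices $L$ and $W$ have orthogonal column spaces and orthogonal row spaces. For $t\ge1$, the ordered singular values of $L+tW$ therefore dominate those of $H$. Hence
$$\tau_R(L+tW)\ge\tau_R(H)=1\qquad(t\ge1). \tag{12}$$

Let $L'$ be any matrix of rank at most $R$, and define
$$Y=L'-L,\qquad t=\max(1,\langle Y,W\rangle),\qquad Z=\frac{Y-tW}{\|Y-tW\|}.$$
The denominator is at least $1$ by (12). We have $\langle Z,W\rangle\le0$, with equality if $t>1$. Consequently,
$$\langle Z,Y-W\rangle=\|Y-tW\|\ge1,\qquad\|Z+W\|^2\le2.$$
Put $\alpha=\lambda\langle Z,\mathcal PW\rangle$. By (3), $L'-D=Y-\mathcal AW$. The Cauchy–Schwarz inequality gives
$$1-\alpha\le\langle Z,L'-D\rangle\le\|Z\|_{\mathcal A}\,\|D-L'\|_{\mathcal A^{-1}}. \tag{13}$$
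Moreover,
$$4\alpha=\lambda\|\mathcal P(Z+W)\|^2-\lambda\|\mathcal P(Z-W)\|^2\le2\lambda \tag{14}$$
and
$$\|Z\|_{\mathcal A}^2+\|W\|_{\mathcal A}^2+2\alpha=2+\lambda\|\mathcal P(Z+W)\|^2\le2+2\lambda .$$
The last inequality implies $\|Z\|_{\mathcal A}\|W\|_{\mathcal A}\le1+\lambda-\alpha$. For $\lambda<2$, (14) gives $\alpha\le\lambda/2<1$. Multiplying (13) by $\|W\|_{\mathcal A}/(1-\alpha)$, we obtain
$$\|W\|_{\mathcal A}\le\Big(1+\frac{\lambda}{1-\alpha}\Big)\|D-L'\|_{\mathcal A^{-1}}\le\frac{2+\lambda}{2-\lambda}\,\|D-L'\|_{\mathcal A^{-1}}.$$
Squaring, minimizing over $L'$, and using (4) proves (9). ∎

### B. Noise-Free Data

Let $\operatorname{rank}D\le R$ and $\lambda\le2$. Suppose $W\ne0$, normalize as above, and take $L'=D$. Then (13) gives $\alpha\ge1$, so $\lambda=2$ and equality holds in (14). This forces
$$\langle Z,W\rangle=0,\qquad\mathcal PZ=\mathcal PW=\tfrac12(Z+W).$$
By (3), $D=L+2W+Z$. By (12) and $\|Z\|=1$, the matrix $D$ is a best approximation of $L+2W$ of rank at most $R$. Hence $\langle Z,D\rangle=0$. Since $D\in\mathbb H$ and $\mathcal PZ=\mathcal PW$, we get $\langle W,D\rangle=0$. But $\langle W,L+2W+Z\rangle=2$, a contradiction. So $(D,D)$ is the only coordinatewise minimum.

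From any start, the iterates are bounded because $f$ is coercive and nonincreasing. Let $(H,L)$ be a limit point. By continuity, $L$ is a best approximation of $H$. For $k\ge1$, the value $\min_{H'}f(H',L_k)$ lies between $f(H_{k+1},L_{k+1})$ and $f(H_k,L_k)$, and both tend to $f(H,L)$. By (4), it follows that $H$ is optimal for $L$. Every limit point therefore equals $(D,D)$. ∎

## Appendix C: Proof of Part 2) of Theorems 2 and 3

### A. The Data

Let $N=2n+1$ and $R=2n$. Let $u$ and $v$ be the normalized indicators of the $n$ odd and the $n+1$ even indices. Define the real Hankel matrices
$$Y=\frac1n\sum_{t\text{ even}}J_t=uu^{\mathrm T}+\Big(1+\frac1n\Big)vv^{\mathrm T},\qquad S=(n+1)J_{2n}-nY .$$
For $0\le t\le4n$, the entries of $S$ on skew diagonal $t$ equal
$$\frac12\sum_{\zeta^{2n+2}=1,\ \zeta\ne\pm1}\zeta^{\,t-2n}.$$
Thus $S$ is a sum of $2n$ linear events with amplitudes of modulus $1/2$.

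The exchange matrix $J_{2n}$ is a symmetric involution that fixes $u$ and $v$. Hence $S-sY$ has eigenvalue $1-s$ on $u$, eigenvalue $-s(1+1/n)$ on $v$, and eigenvalues $\pm(n+1)$ on their orthogonal complement.

An even skew diagonal of length $\ell$ has $(\ell-1)/2$ positions with both indices odd. On it, $\mathcal P(uu^{\mathrm T})-Y/2$ therefore equals $-1/(2n\ell)$. This difference vanishes on odd skew diagonals, so
$$\|\mathcal P(uu^{\mathrm T})-Y/2\|^2\le\frac{2n+1}{4n^2}. \tag{15}$$

Fix $s_0$ with $(2-\lambda)/4<s_0<1$, and set
$$D=S-s_0Y,\qquad s_1=\frac{2s_0+\lambda}{2+\lambda},\qquad E^\circ=(s_0-s_1)Y.$$
Then $1/2<s_1<1$ and $s_1-s_0=\lambda(1-s_1)/2$.

### B. A Local Minimum Near $E^\circ$

Fix $0<\rho<\min(s_1-\frac12,\,1-s_1)$, independent of $n$. Consider real $E\in\mathbb H_N$ with $\|E-E^\circ\|\le\rho$. By Weyl's inequality, $D+E$ has one eigenvalue $d\in(0,\frac12)$, and each of the others is below $-\frac12$ or above $n$. So there is a gap, and $d$ is the discarded eigenvalue.

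In (6), the negative eigenvalues contribute positive coefficients. The eigenvalues above $n$ contribute coefficients of at least $-2/(2n-1)$. The off-diagonal entries of one column of a symmetric $F$ carry at most half of $\|F\|^2$. Hence, throughout the ball and for $n\ge\lambda+1$, the quadratic term of $\Phi$ in a real direction $G$ is at least
$$\Big(1-\frac{\lambda}{2n-1}\Big)\|G\|^2\ge\frac12\|G\|^2 .$$

At $E^\circ$, the discarded part is $(1-s_1)uu^{\mathrm T}$. By (5) and (15),
$$\gamma_n:=\|\nabla\Phi(E^\circ)\|=2\lambda(1-s_1)\|\mathcal P(uu^{\mathrm T})-Y/2\|\to0 .$$
On the ball we have $\Phi(E^\circ+G)\ge\Phi(E^\circ)-\gamma_n\|G\|+\frac12\|G\|^2$. Once $\gamma_n<\rho/2$, the unique minimizer over the ball is interior, and so it is a strict local minimum. Its value is within $\gamma_n^2/2$ of $\Phi(E^\circ)$. Since $\|Y\|^2\to2$, that value tends to
$$2(s_1-s_0)^2+\lambda(1-s_1)^2=\frac{2\lambda}{2+\lambda}(1-s_0)^2. \tag{16}$$

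### C. Comparison With the Optimum

If $\lambda>2$, we may take $s_0=0$. Then $D=S$ and $f^\star=0$, whereas (16) is positive. This proves part 2) of Theorem 3.

If $\lambda<2$, then $0<s_0<1$, so $D$ is nonsingular and $f^\star>0$. Put $s_2=2s_0/(2+\lambda)$ and $H'=S-s_2Y$. Let $L'$ be $H'$ with its component along $vv^{\mathrm T}$ removed. Then
$$f^\star\le f(H',L')\to2(s_2-s_0)^2+\lambda s_2^2=\frac{2\lambda}{2+\lambda}s_0^2 .$$
By (16), the lower limit of the ratio is at least $((1-s_0)/s_0)^2$. As $s_0\downarrow(2-\lambda)/4$, this tends to $((2+\lambda)/(2-\lambda))^2$, which proves part 2) of Theorem 2. ∎

## Appendix D: Proof of Theorem 4

### A. Proof of Part 1)

Let $N=4n-1$ with $n\ge2$, and take
$$S_0=\sum_{\zeta^{4n}=1,\ \zeta^4\ne1}a(\zeta)a(\zeta)^{\mathrm T},\qquad B=nJ_0,\qquad D=KS_0+B.$$
The matrix $S_0$ has rank $N-3$. Its kernel has the orthonormal basis
$$q_i=n^{-1/2}\sum_{j=0}^{n-1}e_{4j+i},\qquad i=0,1,2.$$
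Since $B$ has rank one and $Q^{\mathrm T}BQ=\operatorname{diag}(1,0,0)$, Lemma 2 shows that $D$ has rank $R=N-2$ for large $K$.

For Hankel $G$, the matrix $Q^{\mathrm T}GQ$ is a $3\times3$ Hankel matrix. Its entries are $y_t=\operatorname{tr}(M_tG)$, $t=0,\dots,4$, where
$$M_t=\frac1n\sum_{j=0}^{2n-2}\min(j+1,\,2n-1-j)\,\frac{J_{4j+t}}{\|J_{4j+t}\|^2}.$$
Here $M_{i+l}=\mathcal P(q_iq_l^{\mathrm T})$. Distinct $M_t$ have disjoint supports, except for $M_0$ and $M_4$. Direct summation gives
$$c:=\langle M_0,M_4\rangle=\frac2{n^2}\sum_{j=1}^{n-1}\frac{j(j+1)}{4j+1},\qquad b:=\|M_2\|^2=\frac2{n^2}\sum_{j=1}^{n-1}\frac{j^2}{4j-1}+\frac1{4n-1}.$$

Put $w=1/(1+\lambda\|M_0\|^2)$ and $E_*=-\lambda wM_0$. Then
$$Q^{\mathrm T}(B+E_*)Q=\operatorname{diag}(w,\,0,\,-\lambda cw).$$
If $\lambda c>1$, the last entry is kept, and $\nabla\Phi_\infty(E_*)=2(E_*+\lambda wM_0)=0$.

In a perturbation $Q^{\mathrm T}GQ$, the value $y_2$ occupies both the corner positions $(0,2),(2,0)$ and the center $(1,1)$. The center belongs to the discarded block, so it contributes positively to (6). The quadratic term of $\Phi_\infty(E_*+G)$, for complex $G$, is therefore at least
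$$\|G\|^2+\lambda|y_2|^2-\frac{2\lambda}{\lambda c-1}|y_2|^2 .$$
Since $|y_2|^2\le b\|G\|^2$, the Hessian is positive definite whenever
$$\lambda c>1\quad\text{and}\quad\lambda b\Big(\frac2{\lambda c-1}-1\Big)<1. \tag{17}$$

As $n\to\infty$, both $b$ and $c$ tend to $1/4$. In the limit, (17) reads $\lambda>4$ and $\lambda^2-8\lambda-16>0$. So (17) holds for large $n$ when $\lambda>4+4\sqrt2$.

For $n=4$, we have $c=97/390$ and $b=1303/4620<0.29$. At $\lambda=10$, we get $\lambda c=97/39$, and the second expression in (17) equals $100b/29<1$. That expression decreases in $\lambda$, so $n=4$ works for all $\lambda\ge10$.

By Lemma 2, for large $K$ the function $\Phi$ has a critical point $E^\circ$ near $E_*$ with a gap and a positive definite Hessian. Put $H^\circ=D+E^\circ$. As $K\to\infty$,
$$\sigma_{R+1}(H^\circ)\to w,\qquad\sigma_R(H^\circ)\to\lambda cw>w,\qquad\sigma_R(D)\to1>w.$$
In particular, the local minimum is spurious. Fix $K$ so large that
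$$0<\sigma:=\sigma_{R+1}(H^\circ)<\sigma':=\min\{\sigma_R(H^\circ),\sigma_R(D)\}. \tag{18}$$

### B. A Decoupling Lemma

For $\zeta^{Tm}=1$, let $g_\zeta=(Tm)^{-1/2}(1,\zeta,\dots,\zeta^{Tm-1})^{\mathrm T}$. These vectors form an orthonormal basis. Call $\zeta$ *active* if $\zeta^m=1$.

*Lemma 3:* If $X=\sum_{\zeta,\omega}X_{\zeta\omega}\,g_\zeta g_\omega^{\mathrm T}$ lies in $\mathbb H_{Tm}$, then
$$\sum_{\zeta\ne\omega\text{, both active}}|X_{\zeta\omega}|^2\le\frac2T\|X\|^2 .$$

*Proof:* Write $X=\sum_t\xi_tJ_t$. The active $g_\zeta$ span the $m$-periodic vectors. Use the normalized indicators of the residue classes modulo $m$ as a basis of this space. The compression of $X$ is then the $m\times m$ Hankel matrix with entries
$$y_t=\frac1T\sum_{j=0}^{2T-2}\min(j+1,\,2T-1-j)\,\xi_{t+mj}.$$
The sum in the lemma is the squared distance from this compression to the span of the active $g_\zeta g_\zeta^{\mathrm T}$. In the chosen basis, that span consists of the Hankel matrices with $y_t=y_{t+m}$ for $0\le t\le m-2$.

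The shorter of the skew diagonals $t$ and $t+m$ has length $\ell_t=\min(t+1,m-1-t)$. Overwriting it with the value on the other bounds the squared distance by $\sum_t\ell_t|y_{t+m}-y_t|^2$. Now
$$|y_{t+m}-y_t|^2=\frac1{T^2}\Big|\sum_{j=0}^{2T-1}\pm\,\xi_{t+mj}\Big|^2\le\frac2T\sum_{j=0}^{2T-1}|\xi_{t+mj}|^2,$$
and each $\xi_{t+mj}$ occurs at least $\ell_t$ times in $X$. Summing over $t$ proves the lemma. ∎

### C. Proof of Part 2)

For each active $\zeta$, choose $H_\zeta\in\{D,H^\circ\}$. Define the block Hankel matrices
$$\widetilde D=\sum_{\zeta\text{ active}}D\otimes g_\zeta g_\zeta^{\mathrm T},\qquad\widetilde H=\sum_{\zeta\text{ active}}H_\zeta\otimes g_\zeta g_\zeta^{\mathrm T}.$$
The data matrix $\widetilde D$ has rank $mR$ and does not depend on the choices. By (18), $\widetilde H$ has a gap at rank $mR$, and its truncation keeps rank $R$ in each active block. The block Hankel projector is the tensor product of the two Hankel projectors, and the second one fixes $g_\zeta g_\zeta^{\mathrm T}$. The gradient (5) therefore vanishes block by block.

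Write a block Hankel perturbation as $G=\sum_{\zeta,\omega}G_{\zeta\omega}\otimes g_\zeta g_\omega^{\mathrm T}$, so that each $G_{\zeta\omega}$ lies in $\mathbb H_N$. Diagonalize each $H_\zeta$ by a unitary congruence. The form (6) is a sum over entries, so the quadratic term of the reduced objective splits over blocks.

- An active diagonal block contributes the quadratic term of the problem in part 1), at $D$ or at $H^\circ$. This is at least $\mu\|G_{\zeta\zeta}\|^2$, for some $\mu\in(0,1]$ independent of $m$ and $T$.
- A block with an inactive index contributes at least $\|G_{\zeta\omega}\|^2$, because all inactive directions are discarded and have $d_j=0$.
- A block with two distinct active indices contributes at least $(1-C)\|G_{\zeta\omega}\|^2$, where $C=2\lambda\sigma/(\sigma'-\sigma)$.

Expand $G$ in an orthonormal basis of $\mathbb H_N$ and apply Lemma 3 to each coefficient. The blocks of the third kind then have total squared norm at most $(2/T)\|G\|^2$. Hence the quadratic term is at least
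$$\Big(\mu-\frac{2C}{T}\Big)\|G\|^2,$$
which is positive definite for $T>2C/\mu$.

All $2^m$ choices thus give distinct strict local minima. Only the choice with every $H_\zeta=D$ has value zero, so the other $2^m-1$ are spurious. ∎
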